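\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Portfolio-Consumption Choices without the Filter]{Lower Bounds for Portfolio-Consumption Choices without the Filter: Wealth and Habit as Memory}
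\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu's optimal policy for power utility with addictive habits and a hidden Ornstein--Uhlenbeck drift uses wealth, habit and the Kalman--Bucy filter. We determine when the filter can be dropped. Under a non-explosion condition, Borel feedback rules in time, price, wealth and habit with a unique closed-loop solution approach the optimal value if and only if the filter is a function of time and price, or the habit intensity vanishes on no interval. For non-degenerate steady-state markets without habit we quantify the loss. If risk aversion is below one and an explicit stability condition holds, such rules keep an exponentially small fraction of the value as the horizon grows. With $d$ independent copies of the market, the best rules in price and wealth that generate a flow improve on the long-run logarithmic growth of constant proportions by an amount between two positive constants independent of $d$. The filter improves on it by a multiple of $d$.
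\end{abstract}

\maketitle

\section{Introduction}
Linear habit formation makes preferences depend on an average of past consumption, see \cite{Con}, \cite{DZ} and \cite{SS}. A hidden Gaussian drift makes beliefs depend on an average of past returns, see \cite{Lak} and \cite{Bre}. Yu \cite{Yu} combined the two features and found the optimal policy as an explicit function of time and three state variables: the wealth $X$, the habit $Z$ and the filtered drift $\hat\mu$. Later work adds an entry decision \cite{YY}, conditions for a finite value \cite{GKW} and several hidden factors \cite{EL}, and keeps the filter as a state variable.

We ask whether this state space can be reduced. Wealth and habit already depend on past returns, and the investor controls how. A suitable rule might therefore recover from $X$, $Z$ and the current price $S$ all that it needs to know about the drift. Counting dimensions does not exclude this, because a single real number can encode any amount of data.

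We give three answers. First, under a non-explosion condition, Theorem \ref{T1} characterizes the parameters for which the filter can be dropped. Apart from three degenerate markets, there is a positive loss exactly when the habit intensity vanishes on some interval. This lower bound is uniform over all Borel rules with a unique closed-loop solution. Second, for steady-state markets without habit, risk aversion below one and a stability condition, Theorem \ref{T2} shows that the retained fraction of the value decays exponentially in the horizon. Third, Theorem \ref{T3} finds the order of what wealth is worth as a memory. Take $d$ independent steady-state markets, the logarithmic criterion, and rules that can be restarted from any wealth. The long-run gain over constant proportions is then of order $1$ without habit, and of order $d$ with a positive habit intensity or with the filter.

Memoryless and finite-window policies are known to be suboptimal in some finite partially observed decision problems, see \cite{SJJ} and \cite{KES}. There the controller has only finitely many states. For diffusions, \cite{TK} derives optimality conditions when a finite-dimensional memory is prescribed. Path-independent portfolios are studied in \cite{CL}. We know of no earlier lower bound for arbitrary rules that read the price and the controlled wealth exactly.

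The source of our bounds is the classical fact that solutions of a scalar equation with pathwise uniqueness cannot cross. Optimal wealth paths do cross, which gives Theorems \ref{T1} and \ref{T2}. The same fact allows wealth to be rounded upwards, which erases its fine digits and leads to Theorem \ref{T3}. Bounding growth by the information in a signal goes back to \cite{BC}, and our multiscale estimate is in the spirit of chaining with information bounds \cite{AAV}. The two constructions that complement the bounds adapt known devices: coding data in small perturbations of a control (\cite{Bis}, \cite{SA}) and the ratchet driven by correlated noise \cite{Mag}.

Section \ref{S2} recalls the model. Section \ref{S3} defines the rules and states the results, and Section \ref{S4} proves them. Appendix \ref{ApA} gives horizon-free bounds for the auxiliary ODEs.

\section{Market Model and Habit Formation}\label{S2}
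We use the model of \cite{Yu}. The bond is constant, and on $[0,T]$
\[
dS_t=S_t(\mu_tdt+\sigma_SdW_t),\qquad d\mu_t=-\lambda(\mu_t-\bar\mu)dt+\sigma_\mu dW^\mu_t .
\]
Here $\sigma_S>0$, $\lambda,\sigma_\mu\ge0$, the Brownian motions have correlation $\rho\in[-1,1]$, and $\mu_0\sim \mathrm N(\eta_0,\theta_0)$ is independent of them. Throughout, $(\F_t)$ is the augmented filtration of $S$. Wealth and habit follow
\[
dX_t=\pi_t\,dS_t/S_t-c_tdt,\qquad dZ_t=(\delta(t)c_t-\alpha(t)Z_t)dt,
\]
with $X_0=x_0>0$, $Z_0=z_0\ge0$ and continuous $\alpha,\delta\ge0$. A progressively measurable policy $(\pi,c)$ is \emph{admissible} if $\int_0^T(\pi_t^2+c_t)dt<\infty$, $c\ge Z$ and $X\ge0$. For $p<1$, $p\ne0$, put $\gamma=1-p$, $U(x)=x^p/p$ and
\[
J(\pi,c)=\E\Big[\int_0^TU(c_t-Z_t)dt+U(X_T)\Big],\qquad v=\sup_{\text{admissible}}J(\pi,c).
\]

Let $Y_t=\sigma_S^{-1}\log(S_t/S_0)+\sigma_St/2$, $\vt_t=\E[\mu_t|\F_t]/\sigma_S$ and $\bar\vt=\bar\mu/\sigma_S$. In these units the Kalman--Bucy equations are
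\begin{gather}
dY_t=\vt_tdt+d\hat W_t,\qquad d\vt_t=-\lambda(\vt_t-\bar\vt)dt+\beta(t)d\hat W_t,\label{filter}\\
\beta'=\kappa-2\lambda\beta-\beta^2,\qquad \beta(0)=\frac{\theta_0+\rho\sigma_S\sigma_\mu}{\sigma_S^2},\qquad \kappa=\frac{\sigma_\mu(\sigma_\mu+2\lambda\rho\sigma_S)}{\sigma_S^2},\label{ric}
\end{gather}
where $\hat W$ is an $(\F_t)$-Brownian motion. By Bene\v s' criterion \cite[Corollary 3.5.16]{KS}, $Y$ is a Brownian motion under a measure $\Q\sim\PP$ on $\F_T$, and the density process of $\PP$ with respect to $\Q$ is
\[
L_t=\exp\Big(\int_0^t\vt_sdY_s-\frac12\int_0^t\vt_s^2ds\Big).
\]
With $I(t)=\exp\int_0^t(\lambda+\beta)ds$, equations \eqref{filter} and \eqref{ric} give
\begin{equation}\label{lin}
I(t)\vt_t=\vt_0+\lambda\bar\vt\int_0^tI\,ds+\int_0^t\beta I\,dY,\qquad (\beta I)'=(\kappa-\lambda\beta)I .
\end{equation}
Thus the filter is a function of $(t,S_t)$ exactly when $\lambda\beta\equiv\kappa$. We then call the market \emph{degenerate}. By \eqref{ric} this happens in three cases: $\lambda=\sigma_\mu=0$, or $\beta\equiv0$, or $\beta\equiv-\lambda$. For instance, every market with $\sigma_\mu>0$ and $\rho\ge0$ is non-degenerate.

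\section{Utility Maximization without the Filter}\label{S3}
\subsection{The Reduced Form}
As in \cite{SS} and \cite{Yu}, set
\[
m(t)=\int_t^Te^{\int_t^s(\delta-\alpha)}ds,\qquad g=1+\delta m,\qquad \nu(t)=\delta(t)e^{-\int_0^t(\delta-\alpha)} .
\]
The variables $R=X-mZ$, $H_t=Z_te^{-\int_0^t(\delta-\alpha)}-z_0$, $\phi=\sigma_S\pi$ and $q=c-Z$ satisfy
\begin{equation}\label{red}
dR_t=\phi_tdY_t-g(t)q_tdt,\qquad dH_t=\nu(t)q_tdt,\qquad R_T=X_T .
\end{equation}
For an admissible policy $\int\phi\,dY\ge-x_0$. Hence $R+\int_0^\cdot gq\,dt$ is a $\Q$-supermartingale, and $R\ge0$. The constraints are therefore equivalent to $q\ge0$ and $R\ge0$.

For $t\le s$, let $A,B,C$ be the functions of $(t,s)$ that vanish at $t=s$ and solve
\begin{equation}\label{ode}
\begin{gathered}
A_t+\frac{p}{2\gamma^2}-2\Big(\lambda-\frac{p\beta}{\gamma}\Big)A+2\beta^2A^2=0,\\
B_t-\Big(\lambda-\frac{p\beta}{\gamma}-2\beta^2A\Big)B+2\lambda\bar\vt A=0,\qquad
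C_t+\lambda\bar\vt B+\frac{\beta^2}{2}(B^2+2A)=0 .
\end{gathered}
\end{equation}

\begin{assumption}\label{A1}
We have $r_0=x_0-m(0)z_0>0$, and $A$ is finite on $0\le t\le s\le T$.
\end{assumption}

For $p<0$ the second condition is automatic, since then $A\le0$ and the quadratic term opposes an explosion to $-\infty$. Let $n(t,s,x)=\exp(Ax^2+Bx+C)$. It\^o's formula and Bene\v s' criterion give
\begin{equation}\label{mom}
\EQ[L_s^{1/\gamma}|\F_t]=L_t^{1/\gamma}n(t,s,\vt_t).
\end{equation}
Put $N(t,x)=\int_t^Tg(s)^{-p/\gamma}n(t,s,x)ds+n(t,T,x)$ and $k_0=r_0/N(0,\vt_0)$. The optimal policy of \cite{Yu} is
\begin{equation}\label{opt}
R^*_t=k_0L_t^{1/\gamma}N(t,\vt_t),\qquad q^*_t=\frac{R^*_t}{g(t)^{1/\gamma}N(t,\vt_t)},\qquad
\phi^*_t=R^*_t\Big(\frac{\vt_t}{\gamma}+\beta(t)\frac{N_x}{N}(t,\vt_t)\Big).
\end{equation}
Lemma \ref{stab} below includes its optimality under Assumption \ref{A1}.

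\subsection{Filter-Free Rules}
\begin{definition}
A \emph{rule} is a Borel function $F$ such that exactly one admissible policy, up to null sets, satisfies $(\pi_t,c_t)=F(t,S_t,X_t,Z_t)$. The supremum of $J$ over the policies of all rules is denoted by $v^\circ$.
\end{definition}

Equivalently, $(\phi,q)$ is a function of $(t,Y,R,H)$. A rule may depend on all model parameters, and no regularity is required. Uniqueness only says that the rule determines what the investor does.

When $\delta\equiv0$ and $z_0=0$ we say that there is \emph{no habit}. In this case a rule \emph{generates a flow} if its consumption is nonnegative and it can be restarted in the following sense. For every $s$ and every positive $\F_s$-measurable value of $X_s$, the closed-loop equation has exactly one solution on $[s,T]$. Moreover, $X_t$ is positive and is almost surely a measurable function of $X_s$ and $(S_u)_{s\le u\le t}$. This holds, for example, if $\pi/x$ and $c/x\ge0$ are bounded and locally Lipschitz in $x$, uniformly in $(t,S)$.

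The quantitative results concern the steady state of the filter.

\begin{assumption}\label{A2}
We have $\lambda>0$, $\kappa\ne0$ and $\ell=\sqrt{\lambda^2+\kappa}>0$. The prior has mean $\eta_0=\bar\mu$ and the steady-state variance, so that $\beta\equiv\ell-\lambda$.
\end{assumption}

Such a market is non-degenerate, because $\kappa-\lambda\beta=\beta\ell\ne0$.

\subsection{The Main Results}
\begin{theorem}[The Exact Criterion]\label{T1}
Under Assumption \ref{A1}, $v^\circ<v$ if and only if the market is non-degenerate and $\delta$ vanishes on an interval of positive length.
\end{theorem}

Let $u(T)=U(x_0)\,n(0,T,\vt_0)^\gamma$. By \eqref{mom}, this is the expected utility of the terminal wealth $x_0L_T^{1/\gamma}/\EQ L_T^{1/\gamma}$, which can be replicated from $x_0$. If $z_0=0$ and $p>0$, consuming nothing is allowed and has utility zero. In that case $u(T)\le v$ for every $\alpha$ and $\delta$.

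\begin{theorem}[Exponential Loss]\label{T2}
Let Assumption \ref{A2} hold, with $0<p<1$, $\lambda^2>p\kappa/\gamma$ and no habit. Then Assumption \ref{A1} holds for every $T$, and there is a constant $K$, independent of $T$, such that
\[
v^\circ\le Ke^{-T/K}u(T)\le Ke^{-T/K}v .
\]
\end{theorem}

A habit can only lower the utility of a given consumption stream. Nevertheless, the two theorems show that it helps an investor who has no filter.

\begin{corollary}
Take the market and the exponent $p$ of Theorem \ref{T2}, and $z_0=0$. For any positive $\delta$, the value $v^\circ$ is at least $K^{-1}e^{T/K}$ times its value without habit.
\end{corollary}

Finally, let the investor trade $d$ independent copies of the stock, each with its own hidden drift. Then $S,Y,\vt,\pi,\phi$ are vectors, while wealth and habit remain scalar. Without consumption, the best constant proportions give $\E\log(X_T/x_0)=d\bar\vt^2T/2$. We measure a policy by
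\[
\mathcal V=\E\log(X_T/x_0)-d\bar\vt^2T/2 .
\]

\begin{theorem}[The Value of Wealth as a Memory]\label{T3}
Let Assumption \ref{A2} hold and $z_0=0$. There is a constant $K$, depending only on $\lambda$ and $\kappa$, such that the following holds for all $d\ge1$ and $T\ge2$.
\begin{itemize}
\item[(1)] Without habit, the supremum over the rules that generate a flow satisfies
\[
T/K-K\le\sup\mathcal V\le K\,(T+d\log T).
\]
\item[(2)] If $\delta$ vanishes on no interval, the supremum over the rules that are Lipschitz in $(x,z)$ equals the supremum over all admissible policies, namely
\[
\frac{d\beta^2}{4\lambda}\Big(T-\frac{1-e^{-2\lambda T}}{2\lambda}\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
As $T\to\infty$, the rules in (1) capture a fraction of exact order $1/d$ of the value of filtering. We do not identify the best constants in Theorems \ref{T2} and \ref{T3}. The rules constructed for a positive $\delta$ read the habit with high precision. They show that the hypothesis on $\delta$ in the lower bounds is needed, and we do not claim that they tolerate measurement error.
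\end{remark}

\section{Proofs of The Main Results}\label{S4}
The constant $K$ may change from line to line. We first show that a nearly optimal policy has nearly optimal wealth.

\begin{lemma}\label{stab}
Under Assumption \ref{A1} the policy \eqref{opt} is optimal, and every admissible policy satisfies $\sup_t\EQ|R_t-R^*_t|\le K\sqrt{v-J}$, with $K$ independent of the policy.
\end{lemma}
\begin{proof}
Every admissible policy satisfies $\EQ[\int_0^Tgq\,dt+R_T]\le r_0$. By \eqref{mom}, $R^*+\int_0^\cdot gq^*dt$ is a $\Q$-martingale, so equality holds for \eqref{opt}. Also $L_tU'(q^*_t)=k_0^{-\gamma}g(t)$ and $L_TU'(R_T^*)=k_0^{-\gamma}$. There is $\varepsilon_p>0$ such that
\[
U(y)+U'(y)(x-y)-U(x)\ge\varepsilon_pU'(y)\frac{(x-y)^2}{x+y},\qquad x\ge0,\ y>0 .
\]
Indeed, by homogeneity we may take $y=1$, and it suffices to compare the two sides as $x\to0,1,\infty$. If $J^*$ denotes the value of \eqref{opt}, we obtain
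\[
J^*-J\ge\varepsilon_pk_0^{-\gamma}\,\EQ\Big[\int_0^Tg\frac{(q-q^*)^2}{q+q^*}dt+\frac{(R_T-R_T^*)^2}{R_T+R_T^*}\Big].
\]
So $J^*=v$. By the Cauchy--Schwarz inequality, $\Delta=\EQ[\int_0^Tg|q-q^*|dt+|R_T-R_T^*|]$ is at most $K\sqrt{v-J}$. The supermartingale property on $[t,T]$ gives $\EQ(R_t-R_t^*)^-\le\Delta$, and on $[0,t]$ it gives $\EQ(R_t-R_t^*)\le\Delta$. Hence $\EQ|R_t-R^*_t|\le3\Delta$.
\end{proof}

\subsection{The Case Where $\delta$ Vanishes on an Interval}
Let $\delta=0$ on $[a,b]$, let $a<t_1<b$, and let $f$ be smooth with compact support in $(a,t_1)$. For a functional $G$ of the path $Y$, write $G^f=G(Y+f)$. By the Cameron--Martin theorem this operation preserves null sets and convergence in probability. Approximation by simple integrands then gives $(\int\phi\,dY)^f=\int\phi^f(dY+f'dt)$. By \eqref{lin}, $j=\vt^f-\vt$ is deterministic, and
\begin{equation}\label{j}
j(t)=-\frac1{I(t)}\int_a^{t_1}(\kappa-\lambda\beta)If\,ds\qquad\text{for }t\ge t_1 .
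\end{equation}

\begin{lemma}\label{nocross}
For the policy of any rule, almost surely $(R^f_s-R_s)(R^f_t-R_t)\ge0$ for all $s,t\in[t_1,b]$.
\end{lemma}
\begin{proof}
On $[a,b]$ we have $H^f=H_a=H$. On $[t_1,T]$ we have $Y+f=Y$, so $(R^f,H^f)$ solves the same closed-loop equation there as $(R,H)$. Let $\tau$ be the first time in $[t_1,b]$ at which $R^f=R$, with $\tau=\infty$ if there is none. Use $(\phi,q)$ up to $\tau$ and $(\phi^f,q^f)$ afterwards. This policy is admissible, its state after $\tau$ is $(R^f,H^f)$, and it obeys the rule. By uniqueness $R^f=R$ after $\tau$. The claim follows by continuity.
\end{proof}

\begin{lemma}\label{cross}
In a non-degenerate market one can choose $f$ and $t_1<t_2<t_3<b$ such that $D=\log(R^{*f}/R^*)$ satisfies $\PP(D_{t_2}>0>D_{t_3})>0$.
\end{lemma}
\begin{proof}
The function $\kappa-\lambda\beta$ is analytic and not identically zero. By \eqref{j} we can choose $f$ so that $j=1/I$ on $[t_1,T]$. For $t_1\le s<t$, \eqref{opt} gives
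\begin{equation}\label{D}
D_t=\Theta+\frac1\gamma\int_s^tj\,d\hat W+\log\frac{N(t,\vt_t+j(t))}{N(t,\vt_t)},\qquad
\vt_t=\Theta'+e^{-\lambda t}\int_s^te^{\lambda u}\beta(u)d\hat W_u,
\end{equation}
with $\F_s$-measurable $\Theta,\Theta'$. We claim that, except for finitely many $t$, both signs of $D_t$ have positive conditional probability given $\F_s$. Applying the claim to $(t_1,t_2)$ and then to $(t_2,t_3)$ proves the lemma.

The ratio of the two integrands in \eqref{D} is $e^{\lambda u}\beta I$, and its derivative is $\kappa e^{\lambda u}I$. If $\kappa\ne0$, the two integrals form a non-degenerate Gaussian vector independent of $\F_s$. Given $\F_s$ and $\vt_t$, the variable $D_t$ is then Gaussian with positive variance, and the claim holds.

Let $\kappa=0$. Then $\beta$ has no zeros, by \eqref{ric} and non-degeneracy, and the ratio is constant. Up to an $\F_s$-measurable term, $D_t$ equals
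\[
\Psi_t(\vt_t+j(t))-\Psi_t(\vt_t),\qquad\text{where}\quad \Psi_t(x)=\log N(t,x)+\frac{x^2}{2\gamma\beta(t)} .
\]
Apply Jensen's inequality in \eqref{mom}. For $p<0$ it gives $n\le1$. Since $A(t,u)\to0$ as $u\downarrow t$, it follows that $\log N(t,x)=o(x^2)$. For $p>0$ it gives $n(t,u,x)\le n(t,T,x)$, so $x^{-2}\log N(t,x)\to A(t,T)$. The analytic function $1+2\gamma\beta(t)A(t,T)$ equals $1$ at $T$, so it has finitely many zeros. In both cases, except for finitely many $t$, $\Psi_t(x)/x^2$ tends to one nonzero limit as $x\to\pm\infty$.

Summing increments along $j(t)\Z$ in both directions now shows that the continuous function $\Psi_t(x+j(t))-\Psi_t(x)$ is unbounded above and below. Given $\F_s$, the variable $\vt_t$ is a non-degenerate Gaussian, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}: the gap]
Suppose that the market is non-degenerate and that the values of a sequence of rules tend to $v$. By Lemma \ref{stab}, their surpluses $R^i$ satisfy $R^i_t\to R^*_t$ in probability for each $t$. Hence also $R^{i,f}_t\to R_t^{*f}$. The inequality of Lemma \ref{nocross} at $(t_2,t_3)$ passes to the limit, which contradicts Lemma \ref{cross}.
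\end{proof}

\subsection{The Case Where $\delta$ Vanishes on No Interval}
The next lemma holds for any number of stocks.

\begin{lemma}\label{code}
Let $\delta$ vanish on no interval, and let $(\phi,q)$ be an admissible policy with $R\ge\varepsilon>0$. There are rules, bounded and Lipschitz in the variables $(R,H)$, whose policies satisfy $\int_0^T|q^i-q|dt+|R^i_T-R_T|\to0$ in probability.
\end{lemma}
\begin{proof}
Fix $0<\eta<\varepsilon/4$ and work under $\Q$.

\emph{Step 1: a finite policy.} Take dates $0=t_0<t_1<\dots<t_n=T$ and a finite partition of $\R^d$ into boxes. Let the word $w_k$ list the boxes containing $Y_{t_1},\dots,Y_{t_k}$. Consider controls of the form $(\bar\phi,\bar q)=(a_{w_k},b_{w_k})$ on $[t_k,t_{k+1})$, with constants $a_w$ and $b_w>0$. Simple processes approximate $(\phi,q)$ in probability in $L^2(dt)\times L^1(dt)$, and their coefficients can be approximated by step functions of finitely many past values of $Y$. So we can arrange that
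\[
\Q\Big(\int_0^T|\bar q-q|dt+\sup_t|\bar R_t-R_t|>\eta\Big)<\eta .
\]
On $\{w_k=w\}$ the process $\bar H$ follows a deterministic track $h_w$ during $[t_k,t_{k+1}]$. Perturb the numbers $b_w$, avoiding finitely many hyperplanes, so that distinct words of length $k$ have distinct $b_w$ and distinct $h_w(t_{k+1})$. Since $\int_0^t\nu$ is strictly increasing, two such tracks meet at most once. They meet at $t_k$ only if the words differ in the last letter alone. Let $\mathcal T$ be the finite set of meeting times other than the dates $t_k$.

\emph{Step 2: separation at the meeting times.} Number all words by $i_w\in\{1,\dots,M\}$. Fix $\varsigma>0$ with $2|\mathcal T|\varsigma\le\eta$, and put $\Lambda_w=\varsigma(\Z+i_w/M)$. Take $\epsilon$ so small that the intervals $[\tau-2\epsilon,\tau+\epsilon]$, $\tau\in\mathcal T$, and $[t_k,t_k+\epsilon]$ are disjoint. Keep $\bar q$, change the portfolio near each $\tau\in\mathcal T$ as follows, and call the new surplus $R'$. With $w$ the current word, hold on $[\tau-2\epsilon,\tau-\epsilon)$ only the first stock, with
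\[
\phi^1_t=\epsilon^{-1}\sin V_t,\qquad V_t=\frac{\pi}{\varsigma}\Big(R'_t+b_w\int_{\tau-2\epsilon}^tg\,ds\Big)-\frac{\pi i_w}M ,
\]
where $\pi$ is the usual constant. On $[\tau-\epsilon,\tau+\epsilon]$ hold no stock. Denote the resulting portfolio function of the word $w$ by $\phi_w(t,r)$.

We have $dV=\frac{\pi}{\varsigma\epsilon}\sin V\,dY^1$. Thus $V$ never passes a zero of the sine, and this trade changes the surplus by at most $\varsigma$. The function $\chi=|\sin|^{1/2}$ satisfies $\frac12\chi''\sin^2\le-\chi/8$ between those zeros. Therefore $\EQ\chi(V_{\tau-\epsilon})\le\exp(-\pi^2/(8\varsigma^2\epsilon))$. With probability tending to one as $\epsilon\to0$, we then have:
\begin{itemize}
\item[(a)] $\dist(R'_t,\Lambda_w)\le\varsigma/(4M)$ whenever $\dist(t,\mathcal T)\le\epsilon$, with $w$ the current word;
\item[(b)] $Y$ stays in one box during $[t_k,t_k+\epsilon]$, for $1\le k<n$;
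\item[(c)] $\sup_t|R'_t-\bar R_t|\le\eta$.
\end{itemize}
Fix $\epsilon$ so that this probability exceeds $1-\eta$.

\emph{Step 3: the rule.} For $t\in[t_k,t_{k+1})$ and $w$ of length $k$, define $E_w(t,y)\subset\R^2$ by
\[
E_w(t,y)=\begin{cases}
\{r:\dist(r,\Lambda_w)\le\varsigma/(4M)\}\times\{h_w(t)\},&\dist(t,\mathcal T)\le\epsilon,\\
\emptyset,&k\ge1,\ t\le t_k+\epsilon,\ y\notin\text{last box of }w,\\
\R\times\{h_w(t)\},&\text{otherwise}.
\end{cases}
\]
By Step 1 and compactness, the sets of distinct words are at distance at least some $\iota>0$, uniformly in $(t,y)$. With $\dist(\cdot,\emptyset)=\infty$, define
\[
F(t,y,r,h)=\min(1,r^+/\eta)\sum_w\Big(1-\frac2\iota\dist\big((r,h),E_w(t,y)\big)\Big)^+\big(\phi_w(t,r),b_w\big).
\]
This function is Borel, bounded and Lipschitz in $(r,h)$, and it vanishes for $r\le0$. Its closed-loop equation has a unique solution, and that solution is admissible. By uniqueness it agrees with the policy of Step 2 until (a) or (b) fails or $R'$ reaches $\eta$. With probability at least $1-2\eta$ this never happens, and the error in the statement is at most $2\eta$. Let $\eta\to0$.
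\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, continued]
In a degenerate market \eqref{opt} is itself a rule, since $\vt_t$ is a function of $(t,Y_t)$ and the closed-loop equation is linear.

Now let $\delta$ vanish on no interval, and fix $0<\varepsilon<1/2$. Apply Lemma \ref{code} to $(1-2\varepsilon)(\phi^*,q^*)$ with initial surplus $(1-\varepsilon)r_0$. Use the remaining capital to add the constant $q_0=\varepsilon r_0/(1+\int_0^Tg)$ to $q$ and to $R_T$. This translates $(R,H)$ by a deterministic function of time, so the result is again a rule. Its utilities are bounded below by $U(q_0)$. Fatou's lemma along a subsequence gives $v^\circ\ge(1-2\varepsilon)^pv$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The Case of a Long Horizon}
Assume the hypotheses of Theorem \ref{T2}. All constants below are independent of $T$ and $k$. Let $M_t=\EQ[L_T^{1/\gamma}|\F_t]/\EQ L_T^{1/\gamma}$ and $d\PP^*=M_Td\Q$. By \eqref{mom}, $dM=M\psi\,dY$, where
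\[
\psi_t=a(t)\vt_t+\beta B(t,T),\qquad a(t)=1/\gamma+2\beta A(t,T).
\]
The process $W^*=Y-\int\psi\,dt$ is a $\PP^*$-Brownian motion, and
\begin{equation}\label{star}
d\vt_t=\big(\lambda\bar\vt+\beta^2B(t,T)-\omega(t)\vt_t\big)dt+\beta\,dW_t^*,\qquad\omega=\ell-\beta a .
\end{equation}
In particular $W^*$ generates $(\F_t)$. Appendix \ref{ApA} shows that $B$ is bounded and that $a$ and $\omega$ lie between positive constants. It also shows that $a(t)\exp(-\int_k^t\omega)$ is a linear combination of $e^{\pm\omega_0t}$, where $\omega_0=(\lambda^2-p\kappa/\gamma)^{1/2}\ne\ell$.

Fix a smooth $f_0$ with compact support in $(0,1)$ that is orthogonal to $e^{\omega_0t}$ and $e^{-\omega_0t}$ but not to $e^{\ell t}$.

\begin{lemma}\label{block}
There is $\varepsilon_0\in(0,1)$ with the following property. Let $k+3\le T$ and $f=f_0(\cdot-k)$. Let $G\ge0$ be a $\Q$-supermartingale with $(G^f-G)_{k+2}\,(G^f-G)_{k+3}\ge0$. Then $\varrho=G/M$ satisfies $\E^*\varrho_{k+3}^p\le(1-\varepsilon_0)\E^*\varrho_k^p$.
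\end{lemma}
\begin{proof}
For $t\ge k$, the process $D=\log(M^f/M)$ equals
\[
D_t=\int_k^t\psi f'ds+\int_k^taj\,dW^*+\int_k^t\Big(ajf'-\frac12a^2j^2\Big)ds .
\]
Here $j(k+\cdot)$ is a fixed bounded function, and by \eqref{j} it has no zeros on $[1,3]$. By \eqref{star}, the coefficient of $\vt_k$ in the first integral is $\int a(s)\exp(-\int_k^s\omega)f'(s)ds$. For $t\ge k+1$ it vanishes, by the choice of $f_0$.

Given $\F_k$, the variables $D_{k+1}$, $D_{k+2}-D_{k+1}$ and $D_{k+3}-D_{k+2}$ are therefore independent Gaussians under $\PP^*$. Their means and variances are bounded, and the last two variances are bounded away from zero. So for some constant $\varepsilon_1>0$,
\begin{equation}\label{e1}
\PP^*(D_{k+2}>1,\ D_{k+3}<-1\,|\,\F_k)\ge\varepsilon_1 .
\end{equation}

Both $\varrho$ and $\varrho^p$ are $\PP^*$-supermartingales, so we may work on $\{\varrho_k>0\}$. Let $\mathcal B_t=\{|\log(\varrho_t/\varrho_k)|>1/2\}$ and $\mathcal B=\mathcal B_{k+2}\cup\mathcal B_{k+3}$. Note that $\varrho^f_k=\varrho_k$. Outside $\mathcal B\cup\mathcal B^f$ we thus have $|\log(G^f_t/G_t)-D_t|\le1$ for $t=k+2,k+3$. By the hypothesis on $G$, the event in \eqref{e1} is contained in $\mathcal B\cup\mathcal B^f$.

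The shift of $Y$ by $f$ shifts $W^*$ by $\int(f'-aj)ds$. This shift is deterministic and has bounded Cameron--Martin norm on $[k,k+3]$. The Cauchy--Schwarz inequality gives $\PP^*(\mathcal B^f|\F_k)\le K\,\PP^*(\mathcal B|\F_k)^{1/2}$. Hence $\PP^*(\mathcal B|\F_k)\ge\varepsilon_1^2/(1+K)^2$.

By strict concavity, $x^p\le1+p(x-1)-\varepsilon_2\mathbf 1_{\{|\log x|>1/2\}}$ on $[0,\infty)$ for some $\varepsilon_2>0$. For $t=k+2$ and $t=k+3$ this yields
\[
\E^*[\varrho_{k+3}^p|\F_k]\le\E^*[\varrho_t^p|\F_k]\le\varrho_k^p\big(1-\varepsilon_2\PP^*(\mathcal B_t|\F_k)\big).
\]
Averaging the two inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Assumption \ref{A1} is checked in Appendix \ref{ApA}. Since $L_T=n(0,T,\vt_0)^\gamma M_T^{1-p}$, every $G_T\ge0$ satisfies
\[
\E\,U(G_T)=u(T)\,x_0^{-p}\,\E^*[(G_T/M_T)^p].
\]
Divide $[0,T]$ into $n_T=\lfloor T/3\rfloor$ blocks of length $3$ and a remainder. For any rule, Lemma \ref{nocross} shows that $G=X$ satisfies the hypothesis of Lemma \ref{block} in each block. Thus $\E\,U(X_T)\le(1-\varepsilon_0)^{n_T}u(T)$.

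Let $[s,s']$ be a block or the remainder, and put $G_t=X_{t\wedge s'}+\int_{t\wedge s}^{t\wedge s'}c\,du$. This is a nonnegative $\Q$-supermartingale. In earlier blocks $G=X$, and in later blocks $G^f=G$. So Lemma \ref{block} applies in all blocks but at most one. By Jensen's inequality,
\[
\E\int_s^{s'}U(c_t)dt\le3^{\gamma}\,\E\,U(G_T)\le3(1-\varepsilon_0)^{n_T-1}u(T).
\]
Summing gives $J\le(3n_T+4)(1-\varepsilon_0)^{n_T-1}u(T)$, which proves the theorem.
\end{proof}

\subsection{The Case of Many Stocks}
Let Assumption \ref{A2} hold. Constants now depend only on $\lambda$ and $\kappa$. Center each coordinate by setting $\tilde Y_t=Y_t-\bar\vt t$ and $\tilde\vt=\vt-\bar\vt$. Then
\begin{equation}\label{cent}
d\tilde Y_t=\tilde\vt_tdt+d\hat W_t,\qquad
\tilde\vt_t=\beta\int_0^te^{-\lambda(t-u)}d\hat W_u=\beta\int_0^te^{-\ell(t-u)}d\tilde Y_u .
\end{equation}
The proof uses two Gaussian lemmas. The first says that the distant past and the very recent past together reveal little about the drift.

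\begin{lemma}\label{var}
Let $0\le s<r\le t$ and $\G=\sigma(Y_u:u\in[0,s]\cup[r,t])$. Each coordinate of $\E[\tilde\vt_t|\G]$ has variance at most $K\big((r-s)^{-1}+t-r\big)$.
\end{lemma}
\begin{proof}
By independence we may take $d=1$. By \eqref{cent}, $\int_0^th\,d\tilde Y=\int_0^t\bar h\,d\hat W$ for $h\in L^2[0,t]$, where
\[
\bar h(u)=h(u)+\beta\int_u^te^{-\lambda(x-u)}h(x)dx,\qquad h(u)=\bar h(u)-\beta\int_u^te^{-\ell(x-u)}\bar h(x)dx .
\]
By Young's inequality the norms $\|h\|_2$ and $\|\bar h\|_2$ are equivalent, uniformly in $t$. Hence $\zeta=\E[\tilde\vt_t|\G]$ equals $\int_0^th\,d\tilde Y$ for some $h$ that is constant on $[s,r]$, and $\|h\|_2^2\le K\E\zeta^2$. Moreover
\begin{equation}\label{cov}
\E\Big[\tilde\vt_t\int_0^th\,d\tilde Y\Big]=\int_0^th(u)\chi(u)du,\qquad \chi(u)=e^{-\lambda(t-u)}\big(\beta+\E\tilde\vt_u^2\big),
\end{equation}
and $\E\tilde\vt_u^2\le\beta^2/(2\lambda)$. The left side is $\E\zeta^2$. On the right we may replace $\chi$ on $[s,r]$ by its average. The Cauchy--Schwarz inequality then gives
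\[
\E\zeta^2\le K\Big(\int_0^s\chi^2+\frac1{r-s}\Big(\int_s^r\chi\Big)^2+\int_r^t\chi^2\Big)\le K\Big(\frac1{r-s}+t-r\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{select}
Let $\zeta\sim\mathrm N(0,\sigma^2\mathrm{Id})$ be independent of a $\sigma$-field $\G$. Let $(u_i)_{i\in\Z}$ be $\G$-measurable vectors of length at most one. For any integer-valued random variable $\Gamma$,
\[
\E(u_\Gamma\cdot\zeta)^2\le8\sigma^2\big(1+\log(1+\E|\Gamma|)\big).
\]
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. The sum $\Xi=\sum_i(1+|i|)^{-2}\exp((u_i\cdot\zeta)^2/4\sigma^2)$ has expectation at most $3\sqrt2<e^2$. Also $(u_\Gamma\cdot\zeta)^2/4\sigma^2\le\log\Xi+2\log(1+|\Gamma|)$. Take expectations and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: the upper bound in (1)]
Let
\[
\xi_t=\log(X_t/x_0)-\bar\vt\sum_{i=1}^dY^i_t+d\bar\vt^2t/2,
\]
so that $\mathcal V=\E\xi_T$. With $\varphi=\phi/X-(\bar\vt,\dots,\bar\vt)$ and $b=c/X\ge0$,
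\begin{equation}\label{xi}
d\xi_t=\varphi_t\cdot d\tilde Y_t-\big(\tfrac12|\varphi_t|^2+b_t\big)dt,
\end{equation}
where $\varphi_t$ and $b_t$ are functions of $(t,Y_t,\xi_t)$.

\emph{Step 1: rounding.} Define a right-continuous process $\bar\xi$ that starts at $0$ and follows the same rule, with the following jumps. If $n$ is the least nonnegative integer with $r\in2^{-n}\Z$, and $2^n\le T$, then at time $r$ the process is rounded up to $4^{-n}\Z$. The jumps in $(k,k+1]$ add up to at most $1+\sum_{n\ge1}2^{n-1}4^{-n}<2$. Two solutions of \eqref{xi} that meet must coincide afterwards, by the argument of Lemma \ref{nocross}. Hence $\xi\le\bar\xi$.

From now on $\varphi$ and $b$ are evaluated along $\bar\xi$. Put $\hat\varphi=\varphi/|\varphi|$, with $0/0=0$, and
\[
\Sigma_1=2\,\E\int_0^T(\hat\varphi_t\cdot\tilde\vt_t)^2dt<\infty,\qquad \Sigma_2=\E\int_0^T\big(\tfrac18|\varphi_t|^2+b_t\big)dt .
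\]
We have $|\varphi\cdot\tilde\vt|\le\frac18|\varphi|^2+2(\hat\varphi\cdot\tilde\vt)^2$. The variable $\Theta=\int_0^T\varphi\cdot d\hat W-\frac14\int_0^T|\varphi|^2dt$ satisfies $\E e^{\Theta/2}\le1$, so $\E\Theta\le0$. It follows that
\begin{equation}\label{gain}
\mathcal V\le\E\bar\xi_T\le\Sigma_1-\Sigma_2+3T .
\end{equation}
We may thus assume $\Sigma_2<\infty$. Let $w(t)=1+\E[2(\hat\varphi_t\cdot\tilde\vt_t)^2+\frac18|\varphi_t|^2+b_t]$. Estimating the martingale part, the drift and the jumps separately gives
\begin{equation}\label{incr}
\E|\bar\xi_r-\bar\xi_s|\le K\int_s^rw(t)dt\qquad\text{whenever }r-s\ge1 .
\end{equation}

\emph{Step 2: decomposition of the filter.} Fix $t\in[1,T]$. For $0\le n\le n_t=\lfloor\log_2t\rfloor$, put
\[
s_n=\lfloor t\rfloor-2^n,\qquad r_n=2^{-n}\lfloor2^nt\rfloor,\qquad\G_n=\sigma\big(Y_u:u\in[0,s_n]\cup[r_n,t]\big).
\]
These $\sigma$-fields decrease in $n$. Let $\vt^{(-1)}=\tilde\vt_t$, $\vt^{(n)}=\E[\tilde\vt_t|\G_n]$ and $\zeta_n=\vt^{(n-1)}-\vt^{(n)}$. Then
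\[
\tilde\vt_t=\sum_{n=0}^{n_t}\zeta_n+\vt^{(n_t)} .
\]
The Gaussian vector $\zeta_n$ is independent of $\G_n$, and its coordinates are independent and identically distributed. By Lemma \ref{var} their variance is at most $K2^{-n}$, and $\E|\vt^{(n_t)}|^2\le Kd/t$.

Because of the rounding, $\Gamma_{n,t}=4^n(\bar\xi_{r_n}-\bar\xi_{s_n})$ is an integer. Let $u_i$ be the value of $\hat\varphi_t$ obtained by restarting the rounded process at time $r_n$ from $\bar\xi_{s_n}+4^{-n}i$. Since the rule generates a flow, $u_i$ is $\G_n$-measurable up to null sets, and $\hat\varphi_t=u_{\Gamma_{n,t}}$. Apply the Cauchy--Schwarz inequality with weights $2^{n/2}$, and then Lemma \ref{select}:
\begin{equation}\label{chain}
\E(\hat\varphi_t\cdot\tilde\vt_t)^2\le K\sum_{n=0}^{n_t}2^{-n/2}\big(1+\log(1+\E|\Gamma_{n,t}|)\big)+\frac{Kd}t .
\end{equation}

\emph{Step 3: closing the estimate.} We have $[s_n,r_n]\subset[t-2^{n+1},t]$. So \eqref{incr} and Fubini's theorem give
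\[
\int_{2^n}^T\E|\Gamma_{n,t}|\,dt\le K8^n(T+\Sigma_1+\Sigma_2).
\]
Integrate \eqref{chain} and apply Jensen's inequality to the logarithm. The interval $[0,1]$ contributes at most $Kd$ to $\Sigma_1$. For a fixed constant $K_1$ we obtain
\[
\Sigma_1\le K_1T\Big(1+\log\Big(1+\frac{\Sigma_1+\Sigma_2}T\Big)\Big)+K_1d\log T
\le\frac{\Sigma_1+\Sigma_2}2+KT+K_1d\log T .
\]
Thus $\Sigma_1-\Sigma_2\le K(T+d\log T)$, and \eqref{gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: the lower bound in (1)]
We consume nothing and depart from constant proportions only in the first stock. Let $\Delta_k=\tilde Y^1_{k+1}-\tilde Y^1_k$, and let $\Phi$ be the normal distribution function. To each period $[k,k+1]$ we assign a lattice in $\R$ and a sign. When $\xi$ lies between consecutive lattice points $x<x'$, write $e^\xi=e^x+(e^{x'}-e^x)\Pi$ and choose $\varphi$ so that
\[
d\Pi_t=\pm\,\Phi'(\Phi^{-1}(\Pi_t))\,(k+1-t)^{-1/2}d\tilde Y_t^1 .
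\]
This is the martingale equation of Bass \cite{Bass}. Its coefficient vanishes on the lattice and is locally $\frac12$-H\"older in the state, so pathwise uniqueness holds \cite[Proposition 5.2.13]{KS}. The solution is explicit: lattice points stay fixed, and otherwise $\sqrt{k+1-t}\,\Phi^{-1}(\Pi_t)\mp\tilde Y^1_t$ is constant. Hence the rule generates a flow, and $\xi_{k+1}$ lies on the lattice. If the spacing is $2\epsilon$ and $\Pi_k=1/2$, then
\[
\xi_{k+1}-\xi_k=\pm\epsilon\sgn\Delta_k-\log\cosh\epsilon .
\]

Put $a_1=\log\cosh\epsilon$, $a_2=\log\cosh2\epsilon$ and $y_k=k(\epsilon-a_1-a_2)$. On $[2k,2k+1]$ use the lattice $y_k+\epsilon-a_1+2\epsilon\Z$ and the sign $+$. On $[2k+1,2k+2]$ use the lattice $y_{k+1}+4\epsilon\Z$ and the sign $-\sgn\kappa$. Then $\xi_{2k}\in y_k+4\epsilon\Z$, so the first period starts with $\Pi=1/2$. If $\Delta_{2k}<0$, so does the second. If $\Delta_{2k}>0$, then $\xi_{2k+1}-a_2$ lies on the second lattice, and the second period loses at most $a_2$. Therefore
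\[
\xi_{2k+2}-\xi_{2k}\ge\epsilon\sgn\Delta_{2k}-2\epsilon\sgn(\kappa)\mathbf 1_{\{\Delta_{2k}<0\}}\sgn\Delta_{2k+1}-\tfrac52\epsilon^2 .
\]
Let $\rho_k$ be the correlation of the centered Gaussian variables $\Delta_{2k}$ and $\Delta_{2k+1}$. The right side has expectation $\frac{2\epsilon}{\pi}\sgn(\kappa)\arcsin\rho_k-\frac52\epsilon^2$. In \eqref{cov} we have $\beta+\E\tilde\vt_u^2\to\kappa/(2\lambda)$ as $u\to\infty$. So $\sgn(\kappa)\rho_k$ is bounded below by a positive constant for large $k$. For a small fixed $\epsilon$, all but finitely many pairs of periods therefore gain at least a fixed positive amount in expectation. Within any period $\xi$ moves by at most $4\epsilon$. Hence $\mathcal V\ge T/K-K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} (2)]
Every admissible policy satisfies $\E[X_T/L_T]\le x_0$, so $\E\log(X_T/x_0)\le\E\log L_T$. Equality holds for $X=x_0L$ and $c=0$. The identity $\E\log L_T=\frac12\int_0^T\E|\vt_t|^2dt$ and \eqref{cent} give the stated value. The reserve and Fatou argument in the proof of Theorem \ref{T1} applies to this policy with $U=\log$. It gives Lipschitz rules that approach this value.
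\end{proof}

\appendix
\section{The Auxiliary ODEs in the Steady State}\label{ApA}
Assume the hypotheses of Theorem \ref{T2}. The function in \eqref{star} is
\[
\omega(t)=\lambda-p\beta/\gamma-2\beta^2A(t,T).
\]
Since $\kappa=2\lambda\beta+\beta^2$, the first two equations in \eqref{ode} become
\[
\omega'=\omega^2-\omega_0^2,\qquad \omega(T)=\lambda-p\beta/\gamma,\qquad B_t=\omega B-2\lambda\bar\vt A .
\]
We have $\omega(T)>0$. This is clear if $\beta<0$. If $\beta>0$, it follows from $2\lambda p\beta/\gamma\le p\kappa/\gamma<\lambda^2$. Hence $\omega$ exists for all $t\le T$ and stays between the positive constants $\omega(T)$ and $\omega_0$. So $A$ and $B$ are bounded uniformly in the horizon, and Assumption \ref{A1} holds.

Next, $\ell^2-\omega_0^2=\kappa/\gamma\ne0$ and $\kappa=\beta(\ell+\lambda)$. Thus $a=(\ell-\omega)/\beta$ stays between the positive constants
\[
\frac1\gamma\qquad\text{and}\qquad\frac{\ell-\omega_0}{\beta}=\frac{\ell+\lambda}{\gamma(\ell+\omega_0)} .
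\]
Finally, $y(t)=\exp(-\int_k^t\omega)$ satisfies $y''=(\omega^2-\omega')y=\omega_0^2y$. Therefore $ay=(\ell y+y')/\beta$ is a linear combination of $e^{\omega_0t}$ and $e^{-\omega_0t}$.

\end{document}
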